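# On monotone representations of smooth pseudoconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence theorems for systems of vector variational inequalities are usually proved under some form of quasi-convexity. It is classical that a quasi-convex function, even a ratio of affine functions, need not become convex under any increasing transformation. We show that for smooth pseudoconvex functions this obstruction disappears when convexity is replaced by monotonicity. Let $u$ be pseudoconvex, with a locally Lipschitz derivative, on an open convex neighbourhood of a compact convex set $K$ in a normed space. Then, on $K$, a pointwise positive multiple of $u'$ is continuous and monotone, $u(z)-u(x)$ has the sign of a Lipschitz skew-symmetric concave-convex function, and an increasing transform of $u$ satisfies a weighted Jensen inequality. Under uniform hypotheses the same holds on bounded convex sets. The result fails for Hölder continuous derivatives, for smooth pseudomonotone maps that are not gradients, and with 3-cyclic monotonicity in place of monotonicity. Without smoothness, we obtain scalar convex representations of countable systems with variable preference on compact metrizable convex sets, under an open graph condition. As applications, smooth pseudoconvex vector optimization problems and certain systems with shared criteria are solved by monotone variational inequalities.

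**Keywords** Vector variational inequalities · Diagonal quasi-convexity · Pseudoconvex functions · Monotone maps · Fenchel's problem of level sets

## 1 Introduction

Pang [18] modelled equilibria by variational inequalities over product sets, and Ansari, Schaible and Yao [1] extended this model to vector values. Hou, Yu and Chen [12] added variable preference. Their weak system asks for $\bar x\in X=\prod_{i\in I}X_i$ and $\bar y_i\in T_i(\bar x)\subset Y_i$ such that, for every $i\in I$,
$$f_i(\bar x,z_i,\bar y_i)\notin-\operatorname{int}C_i(\bar x_i),\quad\forall z_i\in X_i. \tag{1.1}$$
They solved it under a partial form of the diagonal quasi-convexity of Zhou and Chen [23].

Problem (1.1) depends only on the set where $f_i\in-\operatorname{int}C_i$. One may therefore ask whether quasi-convexity really leads outside the convex and monotone theory, or only describes the same problems by other functions. This matters most for vector problems and systems, because convexity and monotonicity are preserved under sums, while quasi-convexity and pseudomonotonicity are not. We study two forms of the question.

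(1) *Convex representation.* Can $f_i$ be replaced by a scalar function that is convex in $z_i$?

(2) *Monotone representation.* In the basic case $f(x,z)=u(z)-u(x)$, is there a function $g$ with the same sign as $f$ that is convex in $z$ and satisfies $g(x,z)=-g(z,x)$? Is some positive multiple $\mu(x)u'(x)$ of the derivative monotone?

The classical approach to (2) is to find an increasing $\Phi$ for which $\Phi\circ u$ is convex. De Finetti [6] and Fenchel [9] showed that this is impossible in general; see Kannai [14] and [2] for criteria. On compact sets it succeeds for $C^2$ functions without critical points whose level sets have positive curvature. It already fails for a ratio of two affine functions.

Skew-symmetric representations of preferences go back to Shafer [19]. The closest earlier work is that of John [13], who studied concave-convex representations and related them to monotone rescalings of inverse demand. Equivalence of operators up to positive factors was studied by Hadjisavvas [10]. Monotone multiples are known for linear fractional objectives, where Yen and Phuong [22] used them in vector optimization, and for pseudoaffine maps on the whole space [3]. De Pascale and Pegon [7,8] recently treated a complementary problem, the construction of quasi-convex potentials for cyclically quasi-monotone maps.

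Our main result, Theorem 3.1, answers (2) affirmatively on a compact convex set for every function that is pseudoconvex with a locally Lipschitz derivative on a convex neighbourhood of the set. No curvature condition is imposed, degenerate minima are allowed, and the dimension is arbitrary. To our knowledge this is new even for real analytic functions of two variables. The proof rests on the inequality
$$D(y)\langle U'(y),z-y\rangle\le D(z)\,\bigl(U(z)-U(y)\bigr),$$
where $U$ is an increasing transform of $u$ and $D$ is a positive weight. Convexity of $U$ is the case of constant $D$. We take $D$ inversely proportional to $\|u'\|$ on each noncritical level set.

Question (1) is more elementary. Theorem 3.2 answers it for countable systems on compact metrizable convex sets, when the set on which the inequality is violated is open.

All spaces are real. We write $\operatorname{co}A$ for the convex hull of $A$, $E^*$ for the dual of a normed space $E$, and $u'$ for the Fréchet derivative. As in [12], $x=(x^i,x_i)$ separates the $i$th coordinate from the others.

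Section 2 contains definitions and standard facts. The representation theorems, with examples showing their limits, are in Sect. 3. Section 4 gives applications.

## 2 Preliminaries

**Definition 2.1** A map $F:K\subset E\to E^*$ is *monotone* if $\langle F(z)-F(x),z-x\rangle\ge0$ for all $x,z\in K$. It is *pseudomonotone* if $\langle F(x),z-x\rangle\ge0$ implies $\langle F(z),z-x\rangle\ge0$. It is *3-cyclically monotone* if
$$\langle F(x),y-x\rangle+\langle F(y),z-y\rangle+\langle F(z),x-z\rangle\le0,\quad\forall x,y,z\in K.$$
A *positive multiple* of $F$ is a map $x\mapsto\mu(x)F(x)$ with $\mu:K\to(0,\infty)$.

A differentiable function $u$ is *pseudoconvex* if $\langle u'(x),z-x\rangle\ge0$ implies $u(z)\ge u(x)$.

**Lemma 2.1** (see [2]) *Let $u$ be differentiable on an open convex set.*

(1) *If $u$ is quasi-convex and $u(w)\le u(y)$, then $\langle u'(y),w-y\rangle\le0$.*

(2) *If $u$ is pseudoconvex, then it is quasi-convex and its critical points are global minimizers.*

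(3) *If $u$ is quasi-convex and has no critical points, then it is pseudoconvex.*

**Lemma 2.2** (Minty, Browder, Hartman and Stampacchia; see [4]) *Let $A\subset E$ be nonempty, convex and weakly compact. Let $F:A\to E^*$ be monotone and weak\* continuous on segments. Then the set of $x\in A$ satisfying $\langle F(x),z-x\rangle\ge0$ for all $z\in A$ is nonempty, convex and weakly compact. It equals the set of $x\in A$ satisfying $\langle F(z),z-x\rangle\ge0$ for all $z\in A$.*

The next definition lists the uniform hypotheses that replace compactness.

**Definition 2.2** Let $K\subset E$ be nonempty, bounded and convex. A function $u$ is *regular on $K$* if, for some $\delta,L>0$, it is defined on $\Omega=\{x:\operatorname{dist}(x,K)<\delta\}$ and has the following properties.

(1) On $\Omega$, the function $u$ is quasi-convex and differentiable, and $u'$ is $L$-Lipschitz.

(2) For each $t>\inf_\Omega u$, the norm $\|u'\|$ is bounded away from zero on $\{x\in K:u(x)\ge t\}$.

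**Lemma 2.3** *A pseudoconvex function with a locally Lipschitz derivative on an open convex set is regular on every nonempty compact convex subset $K$.*

*Proof* Cover $K$ by finitely many open balls on which $u'$ is Lipschitz, with a common constant $L$. For small $\delta$ these balls cover $\Omega$. Since $\Omega$ is convex, $u'$ is $L$-Lipschitz on it. Quasi-convexity and property (2) follow from Lemma 2.1(2) and the compactness of $\{x\in K:u(x)\ge t\}$. □

**Definition 2.3** ([12]) For problem (1.1), put
$$P_i(x,y_i)=\{z_i\in X_i:f_i(x,z_i,y_i)\in-\operatorname{int}C_i(x_i)\}.$$
For the strong problem, which requires $f_i\in C_i(x_i)$, define $P_i$ by the condition $f_i\notin C_i(x_i)$ instead. In either case, $f_i$ is *partial diagonally quasi-convex* if $x_i\notin\operatorname{co}P_i(x,y_i)$ for all $(x,y_i)$.

## 3 Representation results

**Theorem 3.1** *Let $K$ be a nonempty bounded convex subset of a normed space $E$, and let $u$ be regular on $K$. Then there are a strictly increasing $C^1$ function $\Phi$ on an interval containing $u(K)$ and a weight $D:K\to(0,1]$, continuous wherever $u'\ne0$, such that the following hold with $U=\Phi\circ u$ and $U'=\Phi'(u)u'$.*

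(1) *For all $y,z\in K$,*
$$D(y)\langle U'(y),z-y\rangle\le D(z)\bigl(U(z)-U(y)\bigr). \tag{3.1}$$
*Consequently, for every convex combination of points $z_j\in K$,*
$$U\Bigl(\sum_j\theta_jz_j\Bigr)\le\frac{\sum_j\theta_jD(z_j)U(z_j)}{\sum_j\theta_jD(z_j)}. \tag{3.2}$$

(2) *The map $F=D^2U'$ is a positive multiple of $u'$, and it is continuous and monotone on $K$.*

(3) *There is a Lipschitz function $g:K\times K\to\mathbb R$, concave in its first variable and convex in its second, such that for all $x,z\in K$,*
$$g(x,z)=-g(z,x),\qquad\operatorname{sgn}g(x,z)=\operatorname{sgn}\bigl(u(z)-u(x)\bigr),$$
$$\langle F(x),z-x\rangle\le g(x,z)\le\langle F(z),z-x\rangle. \tag{3.3}$$

*Proof* Both $u'$ and $u$ are bounded on $\Omega$. After adding a constant, we may assume that $\inf_\Omega u=0$. Fix $b>\sup_Ku$, fix $Q\ge1$ with $\|u'\|\le Q$ on $\Omega$, and let $R=\operatorname{diam}K$. Put $q(x)=\|u'(x)\|$ and
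$$m(t)=\inf\bigl(\{1\}\cup\{q(x):x\in K,\ u(x)\ge t\}\bigr),\qquad0<t\le b.$$
The function $m$ is positive and nondecreasing. A point of $K$ is critical exactly when $u$ vanishes there.

For $y\in K$ with $u(y)>0$, consider the affine function
$$\ell_y(z)=\frac{\langle u'(y),z-y\rangle}{q(y)}.$$
Its linear part has norm one. By Lemma 2.1(1), it is nonpositive on $\{w\in\Omega:u(w)\le u(y)\}$.

*Step 1. Estimates for $\ell_y$.* Let $y,z\in K$ and write
$$s=u(y)>0,\qquad t=u(z),\qquad r=t-s.$$
We first show that
$$|\rho|<\delta\ \text{ and }\ r-q(z)\rho+\tfrac L2\rho^2<0\quad\Longrightarrow\quad\ell_y(z)\le\rho. \tag{3.4}$$
We use the bound
$$u(z+h)\le u(z)+\langle u'(z),h\rangle+\tfrac L2\|h\|^2,\qquad\|h\|<\delta.$$
If $\rho\ge0$, choose a unit vector $w$ with $\langle u'(z),w\rangle$ so close to $q(z)$ that this bound gives $u(z-\rho w)<s$. Then $\ell_y(z-\rho w)\le0$, and hence $\ell_y(z)\le\rho$. If $\rho<0$, the bound gives $u<s$ on the closed ball with centre $z$ and radius $|\rho|$. The supremum of $\ell_y$ on this ball is $\ell_y(z)+|\rho|$, which must be nonpositive. This proves (3.4).

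Define the nonincreasing function
$$\kappa(s)=\max\Bigl\{\frac{2L}{m(s/2)^2},\ \frac2{\delta\,m(s/2)},\ \frac1s\Bigr\},$$
and write $\kappa=\kappa(s)$. We claim that
$$q(z)\ell_y(z)\le r+\kappa r^2\qquad\text{if }|r|\le\tfrac1{2\kappa}, \tag{3.5}$$
$$q(z)\ell_y(z)\le4\kappa^2QR\,r^2\qquad\text{if }r>\tfrac1{2\kappa}, \tag{3.6}$$
$$\ell_y(z)\le-\frac1{2\kappa Q}\qquad\text{if }r<-\tfrac1{2\kappa}. \tag{3.7}$$

In (3.5) we have $t\ge s/2$, so $q(z)\ge m(s/2)$. The case $r=0$ is Lemma 2.1(1). For $r\ne0$, put $\rho=(r+\kappa r^2)/q(z)$. Then
$$|\rho|<\frac{2|r|}{m(s/2)}\le\frac\delta2,\qquad r-q(z)\rho+\tfrac L2\rho^2<-\kappa r^2+\frac{2Lr^2}{m(s/2)^2}\le0,$$
so (3.4) applies.

Inequality (3.6) follows from $q(z)\ell_y(z)\le QR$.

In (3.7), the closed ball with centre $z$ and radius $1/(2\kappa Q)\le\delta/4$ lies in $\Omega$. On this ball $u\le t+1/(2\kappa)<s$. Taking the supremum of $\ell_y$ over the ball gives (3.7).

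*Step 2. The choice of $D$ and $\Phi$.* For $0<\tau\le b$, let $\psi(\tau)=b^{-1}\int_0^\tau m$. This function is continuous and increasing, and $0<\psi\le m$. Put
$$D(x)=\begin{cases}\psi(u(x))/q(x),&u(x)>0,\\1,&u(x)=0.\end{cases}$$
Then $0<D\le1$, and $D$ is continuous at noncritical points.

Choose a continuous nonincreasing function $\Lambda$ on $(0,b]$ with
$$\Lambda\ge\max\{4\kappa,\ 8\kappa^2QR,\ 2\kappa Q/\psi\}. \tag{3.8}$$
The right side is nonincreasing, so its average over $[\tau/2,\tau]$ will serve as $\Lambda(\tau)$. Define $\Phi$ on $[0,b]$ by
$$\Phi(0)=\Phi'(0)=0,\qquad\Phi''(\tau)=\exp\Bigl(-\int_\tau^b\Lambda\Bigr).$$
Then $\Phi''$ is positive, bounded and increasing on $(0,b]$. For $0<\sigma\le\tau$ we have $\Phi''(\sigma)\le\Phi''(\tau)e^{-\Lambda(\tau)(\tau-\sigma)}$. Integration in $\sigma$ gives
$$\Phi''(\tau)\ge\Lambda(\tau)\Phi'(\tau).$$

With $s,t,r$ as in Step 1, write $\Lambda=\Lambda(s)$ and
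$$J=\frac{\Phi(t)-\Phi(s)}{\Phi'(s)}.$$
Since $\Phi''$ is increasing,
$$J\ge r+\tfrac12\Lambda r^2\qquad\text{if }r\ge0. \tag{3.9}$$
Since $(\log\Phi')'\ge\Lambda(s)$ on $(0,s]$, we have $\Phi'(\tau)\le\Phi'(s)e^{-\Lambda(s)(s-\tau)}$ there. Hence
$$0>J\ge-\frac{1-e^{-\Lambda|r|}}{\Lambda}\qquad\text{if }r<0. \tag{3.10}$$

*Step 3. Proof of (1).* If $u(y)=0$, the left side of (3.1) vanishes and the right side is nonnegative. If $s=u(y)>0$, division by $\Phi'(s)$ turns (3.1) into
$$\psi(s)\ell_y(z)\le D(z)J. \tag{3.11}$$

Suppose first that $r\ge0$. By (3.5), (3.6), (3.8) and (3.9), we have $q(z)\ell_y(z)\le J$. As $J\ge0$ and $\psi(s)\le\psi(t)$, inequality (3.11) follows.

Suppose next that $-1/(2\kappa)\le r<0$. We use the elementary inequalities $1-e^{-a}\le2a/(2+a)$ for $a\ge0$, and $1/(1+2a)\le1-a$ for $0\le a\le1/2$. Together with (3.10), $\Lambda\ge4\kappa$ and (3.5), they give
$$J\ge-\frac{|r|}{1+2\kappa|r|}\ge r+\kappa r^2\ge q(z)\ell_y(z).$$
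Here $t>0$, $J<0$ and $\psi(s)\ge\psi(t)$. Therefore
$$\psi(s)\ell_y(z)\le\frac{\psi(s)J}{q(z)}\le\frac{\psi(t)J}{q(z)}=D(z)J.$$

Finally, suppose that $r<-1/(2\kappa)$. By (3.7), (3.8), (3.10) and $D\le1$,
$$\psi(s)\ell_y(z)\le-\frac{\psi(s)}{2\kappa Q}\le-\frac1\Lambda\le J\le D(z)J.$$

This proves (3.1). To obtain (3.2), take $y=\sum_j\theta_jz_j$ and $z=z_j$, multiply by $\theta_j$, and sum.

*Step 4. Proof of (2).* The function
$$B(x,z)=D(x)D(z)\bigl(U(z)-U(x)\bigr)$$
is skew-symmetric, and (3.1) gives $\langle F(x),z-x\rangle\le B(x,z)$. Adding the same inequality with $x$ and $z$ exchanged shows that $F$ is monotone.

At noncritical points the factor $D^2\Phi'(u)$ is positive and continuous. At critical points both $F$ and $u'$ vanish, and continuity follows from $\|F\|\le Q\Phi'(u)$.

*Step 5. Proof of (3).* Let $M=1+\sup_K\|U'\|$. For $x\in K$, let $\mathcal H_x$ be the family of convex $M$-Lipschitz functions $h:E\to\mathbb R$ with $h\le B(x,\cdot)$ on $K$. By (3.1), this family contains
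$$h_y(z)=D(x)D(y)\langle U'(y),z-y\rangle$$
for every $y\in K$ with $u(y)=u(x)$. Put $a(x,z)=\sup_{h\in\mathcal H_x}h(z)$. Then $a(x,\cdot)$ is convex and $M$-Lipschitz. For $x,z\in K$,
$$\langle F(x),z-x\rangle\le a(x,z)\le B(x,z),\qquad a(x,z)+a(z,x)\le0. \tag{3.12}$$
If $u(z)=u(x)$, then $a(x,z)\ge h_z(z)=0$.

We claim that $a(x,z)>0$ when $u(z)>u(x)$. Suppose first that some $w\in K$ satisfies $u(w)<u(x)$. Choose $y$ in the open segment from $w$ to $z$ with $u(y)=u(x)>0$. The function $\ell_y$ is nonpositive on a ball around $w$, so $\ell_y(w)<0$. Since $\ell_y(y)=0$, we get $\ell_y(z)>0$. Thus $a(x,z)\ge h_y(z)>0$.

Otherwise $x$ minimizes $u$ on $K$. Choose $\tau$ with $u(x)<\tau<u(z)$, and let $K_\tau=\{w\in K:u(w)\le\tau\}$. The function $B(x,\cdot)$ is nonnegative on $K$. On $K\setminus K_\tau$ it is at least
$$D(x)\,\psi(\tau)\bigl(\Phi(\tau)-U(x)\bigr)/Q>0.$$
As $K$ is bounded and $K_\tau$ is convex, $\varepsilon\operatorname{dist}(\cdot,K_\tau)$ belongs to $\mathcal H_x$ for small $\varepsilon>0$. This function is positive at $z$, which proves the claim.

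For $x,z\in K$, define
$$G(x,z)=\sup\Bigl\{\sum_j\theta_ja(x_j,z)-M\Bigl\|x-\sum_j\theta_jx_j\Bigr\|\Bigr\},$$
where the supremum runs over all finite convex combinations of points $x_j\in K$. By (3.12) and the properties of $a(z,\cdot)$,
$$\sum_j\theta_ja(x_j,z)\le-a\Bigl(z,\sum_j\theta_jx_j\Bigr)\le-a(z,x)+M\Bigl\|x-\sum_j\theta_jx_j\Bigr\|.$$
Hence $a(x,z)\le G(x,z)\le-a(z,x)$. As a supremum, $G$ is convex in $z$ and $M$-Lipschitz in each variable. Mixing two convex combinations and using the convexity of the norm shows that $G$ is concave in $x$.

Set $g(x,z)=\frac12\bigl(G(x,z)-G(z,x)\bigr)$. This function is Lipschitz, skew-symmetric and concave-convex, and $g\ge a$. Thus $g(x,z)>0$ when $u(z)>u(x)$, and $g(x,z)\ge0$ when $u(z)=u(x)$. Skew-symmetry now gives the full sign property, and together with (3.12) it gives (3.3). □

*Remark 3.1*

(1) The mechanism is visible for a $C^2$ quasi-convex function without critical points on an open convex subset of $\mathbb R^n$. Let $H$ be its Hessian, let $\nu=\nabla u/|\nabla u|$, and write a vector as $d=p\nu+w$ with $w\perp\nu$. For
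$$F_\lambda=e^{\lambda u}\,\frac{\nabla u}{|\nabla u|^2},$$
differentiation gives
$$\langle F_\lambda'd,d\rangle=\frac{e^{\lambda u}}{|\nabla u|^2}\Bigl[\langle Hw,w\rangle+\bigl(\lambda|\nabla u|^2-\langle H\nu,\nu\rangle\bigr)p^2\Bigr].$$
The first term is nonnegative by quasi-convexity. Hence $F_\lambda$ is monotone on a given compact convex subset when $\lambda$ is large. The Hessian of $e^{\lambda u}$ contains a mixed term in $p\langle H\nu,w\rangle$, which no $\lambda$ can absorb if it is nonzero while $\langle Hw,w\rangle=0$. Division by $|\nabla u|^2$ cancels this term exactly.

(2) Two ingredients have precedents. The field $-\nabla u/|\nabla u|^2$ is the velocity of Moreau's sweeping process [17] for the shrinking sublevel sets. That process compares points on the same level, whereas (3.1) also compares different levels. The envelope $G$ is in the spirit of Krauss's representation of monotone operators by saddle functions [16].

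(3) If $u$ is the ratio of a differentiable convex function to a positive affine function, then (3.1) holds with $U=u$ and with $D$ the denominator. Theorem 3.1 supplies such a weight for every regular function. In the terminology of [23], inequality (3.2) says that $B$ is $0$-diagonally convex.

Karamardian [15] characterized pseudoconvexity by pseudomonotonicity of the gradient. For locally Lipschitz derivatives we obtain a stronger characterization.

**Corollary 3.1** *Let $u$ have a locally Lipschitz derivative on an open convex subset of a normed space. Then $u$ is pseudoconvex if and only if $u'$ has a monotone positive multiple on every nonempty compact convex subset.*

*Proof* Necessity follows from Lemma 2.3 and Theorem 3.1. Conversely, suppose that $\langle u'(x),z-x\rangle\ge0$. A monotone positive multiple on $[x,z]$ shows that $\langle u'(w),z-x\rangle\ge0$ for all $w\in[x,z]$. Hence $u(z)\ge u(x)$. □

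The next three examples show the limits of the theorem.

*Example 3.1* (Hölder continuity of $u'$ is not enough.) Let $c\in C^1(\mathbb R)$ satisfy $c(0)=0$ and $|c'|\le1/4$. The map
$$p(\xi,t)=(\xi,\ t+\xi c(t))$$
is a $C^1$ diffeomorphism of the strip $(-2,2)\times\mathbb R$. Define $u(p(\xi,t))=t$. The sublevel sets of $u$ are intersections of half-planes with the strip, and
$$\nabla u(p(\xi,t))=\frac{(-c(t),1)}{1+\xi c'(t)}\ne0.$$
Thus $u$ is pseudoconvex. Let $K=[-\frac12,\frac32]\times[-2,2]$.

Suppose that a positive multiple $F$ of $\nabla u$ is monotone on $\operatorname{int}K$. For $j\in\{0,1\}$ and $t\in[0,1]$, write $F(p(j,t))=\mu_j(t)(-c(t),1)$, with $\mu_j(t)>0$. For $0\le t<s\le1$, put
$$d_j=s-t+j\bigl(c(s)-c(t)\bigr)>0.$$
Monotonicity at the points $p(j,t)$ and $p(k,s)$ reads
$$\mu_k(s)\,d_j\ge\mu_j(t)\,d_k.$$
The case $j=k$ shows that $\mu_0$ and $\mu_1$ are nondecreasing. At a common continuity point $t<1$, divide by $s-t$ and let $s\downarrow t$ in the two cases $j\ne k$. This gives
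$$\mu_1(t)=\bigl(1+c'(t)\bigr)\mu_0(t). \tag{3.13}$$
So the continuous function $c'$ agrees on a dense set with $\mu_1/\mu_0-1$, which has bounded variation. Hence $c'$ has bounded variation on $[0,1]$.

Now choose
$$c'(t)=\tfrac14\sum_{n\ge1}2^{-n}\cos(2^n\pi t).$$
This function is Hölder continuous of every exponent below one, and so is $\nabla u$ on $K$. It is nowhere differentiable [11], so it does not have bounded variation. Therefore conclusion (2) of Theorem 3.1 fails.

Conclusion (3) fails too. Suppose that $g$ is skew-symmetric, convex in $z$, and has the sign of $u(z)-u(x)$. For $x\in\operatorname{int}K$, choose a subgradient $F(x)$ of $g(x,\cdot)$ at $x$. Skew-symmetry makes $F$ monotone. The sign property gives $\langle F(x),d\rangle<0$ whenever $\langle\nabla u(x),d\rangle<0$. Thus $F$ is a positive multiple of $\nabla u$, which we have just excluded.

*Example 3.2* (3-cyclic monotonicity cannot be obtained.) In Example 3.1 take $c(t)=t/4$, so that $u$ is a ratio of affine functions. A 3-cyclically monotone positive multiple of $\nabla u$ is monotone, so (3.13) gives $\mu_1=\frac54\mu_0$ at common continuity points in $[0,1)$. However, the cycle $p(0,t),p(1,t),p(0,s)$ gives $\mu_1(t)\le\mu_0(s)$ for all $s\in(t,1]$. Letting $s\downarrow t$ yields a contradiction.

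*Example 3.3* (A pseudomonotone map cannot replace the gradient.) Identify $\mathbb R^2$ with $\mathbb C$. Let $\chi\not\equiv0$ be smooth and $2\pi$-periodic, with $0\le\chi\le\pi/8$, $|\chi'|\le1$, and $\chi(\theta)=0$ for $\pi/4\le|\theta|\le\pi$. Define the $C^\infty$ map
$$V(re^{\mathrm i\theta})=e^{-1/r^2}\,\mathrm i\,e^{\mathrm i(\theta-\chi(\theta))},\qquad V(0)=0.$$

Suppose that $V$ is not pseudomonotone. Then $\langle V(x),z-x\rangle\ge0$ and $\langle V(z),x-z\rangle>0$ for some $x,z$. Both points are nonzero, because $V(0)=0$ and $\langle V(z),z\rangle\ge0$. Write $x=re^{\mathrm i\theta}$ and $z=se^{\mathrm i(\theta+\gamma)}$ with $-\pi<\gamma\le\pi$. Put $\alpha=\chi(\theta)$ and $\beta=\chi(\theta+\gamma)$. The two inequalities become
$$s\sin(\gamma+\alpha)\ge r\sin\alpha\ge0,\qquad r\sin(\beta-\gamma)>s\sin\beta\ge0.$$
They imply $-\alpha\le\gamma<\beta$. Equality on the left would force $\alpha=\gamma=\beta=0$, so in fact $\sin(\gamma+\alpha)>0$. Multiplying the inequalities gives
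$$0<\sin(\gamma+\alpha)\sin(\beta-\gamma)-\sin\alpha\sin\beta=-\sin\gamma\,\sin(\gamma+\alpha-\beta).$$
This is impossible, since $|\alpha-\beta|\le|\gamma|\le\pi/8$. Thus $V$ is pseudomonotone.

Suppose next that a positive multiple $F$ of $V$ is monotone on a disc centred at $0$. Let $S$ consist of the nonzero points of the disc with $\pi/4\le|\theta|\le\pi$. On $S$ we have $F(x)=\omega(x)\,\mathrm ix$ with $\omega>0$, and monotonicity says that
$$\bigl(\omega(z)-\omega(x)\bigr)\det(x,z)\ge0.$$
Any point of $S$ can be reached from any other through points of $S$ by counterclockwise steps with angles in $(0,\pi)$. Hence $\omega$ is constant. The map $W(x)=F(x)-\omega\,\mathrm ix$ is then monotone and vanishes on $S$. It follows that $\langle W(x),x-z\rangle\ge0$ for all $z\in\operatorname{co}S$. So $W=0$ on the interior of $\operatorname{co}S$, which is a neighbourhood of $0$. This forces $\chi\equiv0$, a contradiction.

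If monotonicity is not required, neither smoothness nor an objective function is needed.

**Theorem 3.2** *Let $I$ be countable, and let all $X_i$ and $Y_i$ be nonempty compact convex metrizable subsets of locally convex Hausdorff spaces. Suppose that each map $P_i$ in Definition 2.3 has an open graph. Then there are bounded functions $g_i:X\times X_i\times Y_i\to\mathbb R$, upper semicontinuous in $(x,y_i)$ and convex in $z_i$, such that*
$$\{z_i\in X_i:g_i(x,z_i,y_i)<0\}=\operatorname{co}P_i(x,y_i). \tag{3.14}$$
*In particular, replacing the vector inequalities by $g_i\ge0$ does not change the solutions of the system. Moreover, $f_i$ is partial diagonally quasi-convex if and only if $g_i(x,x_i,y_i)\ge0$ for all $(x,y_i)$.*

*Proof* Fix $i$, and write $P=P_i$ and $\zeta=(x,y_i)$. Take the closures of the nonempty members of a countable base of $X_i$. Enumerate as $(A_n,\varepsilon_n)$ all pairs consisting of such a closure and a number $1/k$, $k\ge2$. By compactness, the sets
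$$O_n=\{\zeta:(1-\varepsilon_n)A_n+\varepsilon_nX_i\subset P(\zeta)\}$$
are open. Also, whenever $z\in P(\zeta)$, there is an $n$ with $z\in A_n$ and $\zeta\in O_n$. Since $X\times Y_i$ is metrizable, we can choose continuous functions $\varphi_n$ with values in $[0,1]$ that are positive exactly on $O_n$.

Let $e_n(\zeta,z)$ equal $-\varepsilon_n$ on $A_n$, zero on $P(\zeta)\setminus A_n$, and one elsewhere. Put
$$h_n(\zeta,z)=\inf\Bigl\{\sum_j\theta_je_n(\zeta,z_j):z=\sum_j\theta_jz_j\Bigr\},$$
the infimum being over finite convex combinations in $X_i$. Then $|h_n|\le1$, and $h_n$ is convex in $z$ and upper semicontinuous in $\zeta$. It is nonpositive on $P(\zeta)$ and negative on $A_n$.

Suppose that $\zeta\in O_n$ and $h_n(\zeta,z)<0$. Take a representation of $z$ with negative value. Let $\alpha$ be its total weight on $A_n$, and let $\beta$ be its total weight outside $A_n\cup P(\zeta)$. Then $\beta<\varepsilon_n\alpha$. Hence, for $v\in A_n$ and $w\in X_i$,
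$$\frac{\alpha v+\beta w}{\alpha+\beta}\in(1-\varepsilon_n)A_n+\varepsilon_nX_i\subset P(\zeta).$$
Regrouping the representation shows that $z\in\operatorname{co}P(\zeta)$.

The uniformly convergent sum $g_i=\sum_n2^{-n}\varphi_nh_n$ is convex in $z$ and upper semicontinuous in $\zeta$. It is negative on $P(\zeta)$, and therefore on $\operatorname{co}P(\zeta)$. By the preceding paragraph it is nonnegative elsewhere. This proves (3.14), and the last two assertions follow from it. □

*Remark 3.2* The open graph condition is stronger than the open lower sections assumed in [12]. It holds, for example, when $f_i$ is continuous and $C_i$ is a fixed closed cone.

## 4 Applications

The maps given by Theorem 3.1 can be added without losing monotonicity. This is the point of the first two applications.

*Case I* Pseudoconvex vector optimization.

Consider the simultaneous minimization of $u_1,\dots,u_m$ over a set $A$. A point is *weakly efficient* if no point of $A$ decreases every criterion. It is *efficient* if no point of $A$ decreases one criterion without increasing another. Let $\Delta$ be the unit simplex of $\mathbb R^m$.

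**Theorem 4.1** *Let $u_1,\dots,u_m$ be regular on $K$, and let $F_1,\dots,F_m$ be the monotone maps of Theorem 3.1. Let $A\subset K$ be nonempty, convex and weakly compact. For $\lambda\in\Delta$, let $S(\lambda)$ be the set of $x\in A$ such that*
$$\Bigl\langle\sum_k\lambda_kF_k(x),z-x\Bigr\rangle\ge0,\quad\forall z\in A.$$

(1) *Each $S(\lambda)$ is nonempty, convex and weakly compact.*

(2) *The weakly efficient set is $\bigcup_{\lambda\in\Delta}S(\lambda)$.*

(3) *If all $\lambda_k$ are positive, every point of $S(\lambda)$ is efficient.*

(4) *In the weak topology, the weakly efficient set is compact and has the Čech cohomology of a point.*

*Proof* Assertion (1) is Lemma 2.2. By that lemma and (3.3), a point $x\in A$ belongs to $S(\lambda)$ if and only if
$$\sum_k\lambda_kg_k(x,z)\ge0,\quad\forall z\in A. \tag{4.1}$$
The sign property of the $g_k$ gives (3), and shows that every point of $S(\lambda)$ is weakly efficient.

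Conversely, let $x$ be weakly efficient. The set
$$\{v\in\mathbb R^m:\text{there is }z\in A\text{ with }v_k>g_k(x,z)\text{ for all }k\}$$
is open, convex and stable under addition of $\mathbb R^m_+$, and it does not contain $0$. Separation yields $\lambda\in\Delta$ satisfying (4.1). This proves (2).

By Lemma 2.2, the graph of $S$ is the subset of $\Delta\times A$ defined by
$$\sum_k\lambda_k\langle F_k(z),z-x\rangle\ge0,\quad\forall z\in A.$$
It is therefore compact when $A$ carries the weak topology. Its projections onto $\Delta$ and onto the weakly efficient set have nonempty compact convex fibres. By the Vietoris–Begle theorem [20], a continuous surjection of compact Hausdorff spaces with acyclic fibres induces an isomorphism in Čech cohomology. Applying it to both projections proves (4). □

*Remark 4.1* The maps $F_k$ depend neither on $A$ nor on the other criteria. Theorem 4.1 extends the reduction to a monotone vector variational inequality used in [22] from linear fractional criteria to all regular ones. Connectedness of weakly efficient sets in the finite-dimensional quasi-convex case goes back to Warburton [21].

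*Case II* Systems with shared criteria.

Let $I$ be finite. Each criterion $u_k$, $1\le k\le m$, depends only on the variables of a nonempty group $I_k\subset I$ and is shared by all members of that group. The players also interact through an operator $H=(H_i)_{i\in I}$. Put
$$f_i(x,z_i)=\Bigl(\langle H_i(x),z_i-x_i\rangle,\ \bigl(u_k(x^i,z_i)-u_k(x)\bigr)_{k:\,i\in I_k}\Bigr),$$
and let $C_i$ be the nonnegative orthant of the corresponding space.

**Theorem 4.2** *Let $I$ be finite, and let each $X_i$ be a nonempty weakly compact convex subset of a Banach space $E_i$. Suppose that*

(1) *each $u_k$ is regular on $\prod_{i\in I_k}X_i$;*

(2) *$H:X\to\prod_iE_i^*$ is monotone and weak\* continuous on segments.*

*Then there is $\bar x\in X$ such that, for every $i\in I$,*
$$f_i(\bar x,z_i)\notin-C_i\setminus\{0\},\quad\forall z_i\in X_i.$$
*Indeed, for any positive weights $\lambda_k$, every solution of the monotone variational inequality for $H+\sum_k\lambda_kF_k$ on $X$ has this property.*

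*Proof* Regard each $F_k$ as a map on $X$ with zero components outside $I_k$. It remains continuous and monotone, so Lemma 2.2 provides a solution $\bar x$. Test the inequality at $z=(\bar x^i,z_i)$ and use (3.3). We obtain
$$0\le\langle H_i(\bar x),z_i-\bar x_i\rangle+\sum_{k:\,i\in I_k}\lambda_kg_k(\bar x,z).$$
If $f_i(\bar x,z_i)\in-C_i\setminus\{0\}$, every term on the right is nonpositive and at least one is negative. This is impossible. □

*Remark 4.2* The conclusion is stronger than the weak inequality (1.1). The sets $X_i$ need not be norm compact, and the openness hypothesis of [12, Theorem 3.1] is not required in the weak topology.

*Case III* Risk-averse extensions of convex preferences.

A preference on a convex set has a risk-averse expected utility extension to lotteries only if it has a concave utility function. By [6,9], this excludes some convex preferences. Chew's weighted utility [5] evaluates a lottery $\pi$ by $\int DV\,d\pi\big/\int D\,d\pi$. For smooth preferences on compact sets, this one additional function $D$ removes the obstruction.

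**Corollary 4.1** *Let $v$ be quasi-concave, with a locally Lipschitz and nowhere vanishing gradient, on an open convex subset of $\mathbb R^n$. Let $K$ be a nonempty compact convex subset. Then there are a continuous strictly increasing transform $V$ of $v$ and a continuous weight $D>0$ on $K$ such that every Borel probability measure $\pi$ on $K$ satisfies*
$$\frac{\int DV\,d\pi}{\int D\,d\pi}\le V\Bigl(\int z\,d\pi(z)\Bigr).$$
*Moreover, the preference defined by $v$ on $K$ has a Lipschitz skew-symmetric concave-convex representation.*

*Proof* By Lemmas 2.1(3) and 2.3, Theorem 3.1 applies to $u=-v$. The weight $D$ is continuous because there are no critical points. Put $V=-U$, take $y=\int z\,d\pi(z)$ in (3.1), and integrate with respect to $z$. The last assertion is Theorem 3.1(3). □

*Remark 4.3* Thus, on compact sets, John's concave nontransitive consumers [13] include all the smooth transitive consumers of Corollary 4.1, whether or not they have a concave utility function.

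## References

1. Ansari, Q.H., Schaible, S., Yao, J.C.: System of vector equilibrium problems and its applications. J. Optim. Theory Appl. **107**, 547–557 (2000)
2. Avriel, M., Diewert, W.E., Schaible, S., Zang, I.: Generalized Concavity. Plenum Press, New York (1988)
3. Bianchi, M., Hadjisavvas, N., Schaible, S.: On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone. J. Convex Anal. **10**, 149–168 (2003)
4. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–145 (1994)
5. Chew, S.H.: A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. Econometrica **51**, 1065–1092 (1983)
6. de Finetti, B.: Sulle stratificazioni convesse. Ann. Mat. Pura Appl. **30**, 173–183 (1949)
7. De Pascale, L., Pegon, P.: A Rockafellar theorem for cyclically quasi-monotone maps: the regular non-vanishing case. arXiv:2507.09437 (2025)
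8. De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026)
9. Fenchel, W.: Convex Cones, Sets and Functions. Lecture notes, Princeton University (1953)
10. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10** (2003)
11. Hardy, G.H.: Weierstrass's non-differentiable function. Trans. Am. Math. Soc. **17**, 301–325 (1916)
12. Hou, S.H., Yu, H., Chen, G.Y.: On system of generalized vector variational inequalities. J. Glob. Optim. **40**, 739–749 (2008)
13. John, R.: The concave nontransitive consumer. J. Glob. Optim. **20**, 297–308 (2001)
14. Kannai, Y.: Concavifiability and constructions of concave utility functions. J. Math. Econ. **4**, 1–56 (1977)
15. Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)
16. Krauss, E.: A representation of maximal monotone operators by saddle functions. Rev. Roumaine Math. Pures Appl. **30**, 823–837 (1985)
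17. Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. **26**, 347–374 (1977)
18. Pang, J.S.: Asymmetric variational inequality problems over product sets: applications and iterative methods. Math. Program. **31**, 206–219 (1985)
19. Shafer, W.J.: The nontransitive consumer. Econometrica **42**, 913–919 (1974)
20. Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
21. Warburton, A.R.: Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. **40**, 537–557 (1983)
22. Yen, N.D., Phuong, T.D.: Connectedness and stability of the solution sets in linear fractional vector optimization problems. In: Giannessi, F. (ed.) Vector Variational Inequalities and Vector Equilibria, pp. 479–489. Kluwer Academic Publishers, Dordrecht (2000)
23. Zhou, J.X., Chen, G.: Diagonal convexity conditions for problems in convex analysis and quasi-variational inequalities. J. Math. Anal. Appl. **132**, 213–225 (1988)
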